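# On the size of Riccati systems for closed-loop equilibrium strategies in mean-field stochastic linear quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

T. Wang characterized the closed-loop equilibrium strategies of mean-field stochastic linear quadratic problems by four matrix equations, which have $n(5n+3)/2$ scalar unknowns in state dimension $n$. We prove that this number cannot be lowered. For almost every time-invariant problem satisfying a positivity condition at the terminal time, it is exactly the least order of an algebraic differential equation satisfied near that time by any given entry of the equilibrium gain. If the coefficients switch between two or more Markov regimes, then for almost every such problem no entry satisfies any algebraic differential equation. Hence no finite system with rational nonlinearities produces the gain. The obstruction comes from the conditional mean of the state in the drift: a finite system exists without this term, and an explicit example with integer data shows that this term alone can prevent it.

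**Keywords.** Mean-field linear quadratic problems, closed-loop equilibrium strategies, Riccati system, regime switching, differential transcendence.

**AMS Mathematics subject classification.** 93E20, 49N10, 93B20, 12H05.

## 1. Introduction

On a complete probability space, let $W$ be a scalar Brownian motion, and let $\alpha$ be an independent Markov chain on $\{1,\dots,k\}$ with generator $(\pi_{ij})$. The states of $\alpha$ are called *regimes*. Fix $t\in[0,T)$, a regime $i$ and $x\in\mathbb R^n$, and write $\mathbb E_t$ for expectation given $\alpha(t)=i$. We consider the state equation

$$
\begin{cases}
dX=\big[AX+\widetilde A\,\mathbb E_tX+Bu+\widetilde B\,\mathbb E_tu\big]ds+\big[CX+\widetilde C\,\mathbb E_tX+Du+\widetilde D\,\mathbb E_tu\big]dW(s),\\
X(t)=x,
\end{cases}\tag{1.1}
$$

and the cost functional

$$
\begin{aligned}
J=\frac12\mathbb E_t\Big\{&\int_t^T\Big[\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle+\langle\widetilde Q\,\mathbb E_tX,\mathbb E_tX\rangle+2\langle\widetilde S\,\mathbb E_tX,\mathbb E_tu\rangle\\
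&+\langle\widetilde R\,\mathbb E_tu,\mathbb E_tu\rangle\Big]ds+\langle GX(T),X(T)\rangle+\langle\widetilde G\,\mathbb E_tX(T),\mathbb E_tX(T)\rangle\Big\}.
\end{aligned}\tag{1.2}
$$

Each coefficient is evaluated in the current regime, so that $A=A_{\alpha(s)}(s)$, $G=G_{\alpha(T)}$, and so on. The case $k=1$ is that of deterministic coefficients.

**Problem (MF-SLQ).** Minimize (1.2) over adapted, square integrable controls $u$ with values in $\mathbb R^m$.

The terms containing $\mathbb E_t$ make this problem time inconsistent. One therefore looks for equilibria, as in Björk et al. [2] and Hu et al. [5].

For $k=1$, the usual solution concepts all come with finite Riccati systems. Pre-committed optimal controls are described by two matrix equations (Yong [15]). So are the equilibria obtained from multi-person games (Yong [16]), and the closed-loop equilibria when (1.1) has no mean-field terms (Wang [9]). Open-loop equilibria use three equations (Wang [10]). For closed-loop equilibrium strategies (CLESs) of the full problem, Wang [11] found a system of four equations, and listed random coefficients among the topics for further study.

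Regime switching is the simplest model of random coefficients. Without mean-field terms it requires one Riccati equation per regime, see Zhang and Li [17]. Time inconsistent switching systems were studied by Mei and Yong [6]. For pre-committed mean-field problems with general random coefficients, Xiong and Xu [14] use Lagrange multipliers, while Wei and Yong [13] use operator-valued Riccati equations. All these works construct representations. To our knowledge, no lower bound on the number of equations has been proved for Problem (MF-SLQ), and finite systems have not been ruled out for random coefficients.

This article determines how far the system of [11] can be shortened or extended. The first three results concern time-invariant coefficients under the terminal positivity condition (H2) below.

- For $k=1$ and almost all data, a rational differential system that produces even one entry of a CLES needs at least $n(5n+3)/2$ scalar unknowns. The system of [11] attains this bound.
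- For $k\ge2$ and almost all data, no finite rational system produces any entry of a CLES. In both statements the system may have any degree, may depend rationally on time, and may be designed for the single problem at hand.
- If $\widetilde A=0$, a finite rational system produces the CLES near $T$, for every $k$. In contrast, we solve on every horizon a two-regime problem whose only mean-field coefficient is $\widetilde A$, and show that it has no such system.
- The same lower bounds hold for locally Lipschitz systems that are required to work for all piecewise constant coefficients. In the switching case we assume $n\ge2$ here.

Bounding the dimension of a system by the order of a differential equation for its output is an idea from realization theory, see Wang and Sontag [12]. The classical function satisfying no algebraic differential equation is the Gamma function (Hölder [4]; see also [1, 8]). We use moment equations, as is customary for jump linear systems [3], and regard the cost as a function of the law, as in Mei and Zhu [7]. The specialization and analytic continuation principles used below are classical. The main work is to construct control problems to which they apply.

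Section 2 contains the definitions, the theorems and the comparisons with other Riccati systems. The proofs are in Section 3, and Section 4 records what remains open.

## 2. Preliminary notations and main results

The following is assumed throughout.

**(H1)** In each regime the coefficients are bounded, right-continuous functions of time, and $Q,\widetilde Q,R,\widetilde R,G,\widetilde G$ are symmetric.

Script letters denote sums: $\mathscr A=A+\widetilde A$, and likewise for $\mathscr B,\mathscr C,\mathscr D,\mathscr Q,\mathscr S,\mathscr R,\mathscr G$. As in [11], feedback acts on the auxiliary state

$$
d\mathscr X=(\mathscr A\mathscr X+\mathscr Bu)\,ds+(\mathscr C\mathscr X+\mathscr Du)\,dW(s),\qquad\mathscr X(t)=x.
$$

A *strategy* is a tuple $\Theta=(\Theta_1,\dots,\Theta_k)$ with $\Theta_j\in L^2(0,T;\mathbb R^{m\times n})$. For $v\in\mathbb R^m$ and $\varepsilon\ge0$, let $J^\varepsilon$ be the cost (1.2) of the control

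$$
u(s)=\Theta_{\alpha(s)}(s)\mathscr X(s)+vI_{[t,t+\varepsilon)}(s).
$$

**Definition 2.1.** A strategy is a CLES if $\liminf_{\varepsilon\downarrow0}(J^\varepsilon-J^0)/\varepsilon\ge0$ for all $t,i,x,v$.

For $k=1$ this is the notion of [11], written for deterministic states at time $t$. The resulting equilibrium conditions are the same, see Remark 3.1.

**(H2)** The coefficients do not depend on time, and $\mathscr R_j+\mathscr D_j^\top G_j\mathscr D_j>0$ for every $j$.

Under (H2), the *data* $z$ are the rates $\pi_{ij}$, $i\ne j$, and the entries of all coefficient matrices, with symmetric entries counted once. We call $z$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Non-generic data lie in countably many algebraic hypersurfaces, so Lebesgue almost all data are generic. In particular, this is true within the open set of problems with positive definite weights. Put

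$$
\Delta(z)=\prod_j\det(\mathscr R_j+\mathscr D_j^\top G_j\mathscr D_j).
$$

**Lemma 2.1.** *Under (H2), there are $\delta>0$ and a function $\theta=(\theta_1,\dots,\theta_k)$, holomorphic in $|r|<\delta$ and depending only on $z$, such that:*

*(i) if $T<\delta$, then $\Theta(t)=\theta(T-t)$ is a CLES;*

*(ii) for every $T$, every CLES equals $\theta(T-t)$ for almost all $t$ near $T$.*

From now on $r=T-t$, and a prime denotes $d/dr$.

**Definition 2.2.** The *order* $\operatorname{ord}\phi$ of a scalar analytic function is the least $N$ such that

$$
\Phi(r,\phi,\phi',\dots,\phi^{(N)})\equiv0
$$

for some nonzero complex polynomial $\Phi$. It is $\infty$ if there is no such $N$. A *rational system of size $N$* produces $\phi$ if, on some interval,

$$
Y'=\Psi(r,Y),\qquad\phi=\Xi(r,Y),\qquad Y(r)\in\mathbb R^N,
$$

where $\Psi,\Xi$ are rational and their denominators do not vanish along $Y$.

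In that case $\phi,\dots,\phi^{(N)}$ are given by $N+1$ rational functions of $N$ variables over $\mathbb C(r)$. These are algebraically dependent, so

$$
\operatorname{ord}\phi\le N.\tag{2.1}
$$

Our main result is the following.

**Theorem 2.1.** *Let $m,n\ge1$. Suppose (H2) holds and the data are generic. Then every entry $\phi$ of every $\theta_j$ satisfies*

$$
\operatorname{ord}\phi=\begin{cases}N_n:=\dfrac{n(5n+3)}2,&k=1,\\[2mm]\infty,&k\ge2.\end{cases}
$$

By Lemma 2.1(ii) and (2.1), the theorem applies to every CLES on every horizon. A rational system that produces an entry of it on $(0,T)$ has size at least $N_n$ if $k=1$, and does not exist if $k\ge2$.

### I. Comparisons with the existing Riccati systems

Let $k=1$. The system of [11] has three symmetric unknowns and one nonsymmetric unknown, so its size is $3n(n+1)/2+n^2=N_n$. The pre-committed system and the multi-person game system, recalled in [11, (2.13), (2.29)], have size $n(n+1)$. The open-loop system [11, (2.18)] has size $n(5n+1)/2$. With constant coefficients, all of them are rational wherever the matrices inverted in their gain formulas are nonsingular.

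Example 2.3 of [11] shows that the game equilibrium of [16] is the CLES of a modified problem. By Theorem 2.1, the converse fails generically. None of the three smaller systems, with state dimension $n$ and any constant coefficients, can produce an entry of a generic CLES through its gain formula.

### II. The role of the mean-field terms

**Theorem 2.2.** *Suppose (H2) holds and $\widetilde A_j=0$ for all $j$. Then one rational system, whose size depends only on $k$ and $n$, produces all entries of $\theta$ near $r=0$.*

The other seven mean-field coefficients are unrestricted here. The next example has none of them.

**Example 2.1.** Let $k=n=2$, $m=1$, $\pi_{12}=1$ and $\pi_{21}=0$. The state $X=(X_1,X_2)$ satisfies

$$
\begin{aligned}
&dX_1=\mathbb E_tX_1\,ds,&&dX_2=u\,ds&&\text{in regime }1,\\
&dX_1=u\,ds,&&dX_2=0&&\text{in regime }2,
\end{aligned}
$$

and the cost is

$$
J=\frac12\mathbb E_t\Big\{\int_t^T\big[u^2+2I_{\{\alpha(s)=2\}}X_1^2\big]ds+I_{\{\alpha(T)=1\}}\big(X_1(T)+X_2(T)\big)^2\Big\}.
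$$

Put $\omega=\sqrt2$, and define

$$
H(r,\sigma)=\int_0^\sigma\exp\{e^{-r}(e^\sigma-e^\tau)\}\,d\tau,\qquad\Lambda(r,q)=\int_0^qH(r,\sigma)\sinh(\omega\sigma)\,d\sigma,
$$

$$
F(r)=1+H(r,r)-\omega\int_0^r\frac{\Lambda(r,q)}{\cosh(\omega q)}\,dq.\tag{2.2}
$$

**Theorem 2.3.** *For every $T>0$, Example 2.1 has exactly one CLES, namely*

$$
\Theta_1(t)=-\frac{(F(r),\,1)}{2e^r-1},\qquad\Theta_2(t)=(-\omega\tanh(\omega r),\,0).
$$

*The first entry of $\Theta_1$ has infinite order.*

### III. Systems that are not rational

If arbitrary nonlinearities are allowed, a single gain can be written directly into the output map. A lower bound then makes sense only if one system must serve many problems.

Fix $k,m,n,T$. Consider the problems with piecewise constant coefficients and

$$
D=\widetilde D=0,\qquad R=I,\qquad\widetilde R=0.
$$

Let $z(s)$ denote their data at time $s$. A *universal system of size $N$* is a pair of locally Lipschitz maps $\Psi,\Xi$, defined on an open set, with the following property. Whenever such a problem has a CLES, that CLES is given by

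$$
\Theta(s)=\Xi(s,z(s),Y(s)),\qquad\dot Y(s)=\Psi(s,z(s),Y(s)),
$$

for some solution $Y:[0,T]\to\mathbb R^N$. No boundary condition is prescribed, so forward-backward systems are included.

**Theorem 2.4.** *For $k=1$, the least size of a universal system is $N_n$. For $k\ge2$ and $n\ge2$, there is no universal system.*

## 3. Proof of the main results

### I. Equilibrium conditions from moment equations

Fix a strategy, and let $u=\Theta_\alpha\mathscr X+v$ with $v=v(s)$ deterministic. Put $\zeta=(\mathscr X^\top,X^\top)^\top$ and

$$
p_j=\mathbb E_tI_{\{\alpha(s)=j\}},\qquad\mu_j=\binom{\mu_j^1}{\mu_j^2}=\mathbb E_t\big[\zeta I_{\{\alpha(s)=j\}}\big],\qquad\Sigma_j=\mathbb E_t\big[\zeta\zeta^\top I_{\{\alpha(s)=j\}}\big].
$$

Then $\bar x:=\mathbb E_tX=\sum_j\mu_j^2$ and $\bar u:=\mathbb E_tu=\sum_j\Theta_j\mu_j^1+v$. In regime $j$,

$$
d\zeta=(\mathbf A_j\zeta+\mathbf a_j)\,ds+(\mathbf C_j\zeta+\mathbf c_j)\,dW(s),
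$$

where

$$
\mathbf A_j=\begin{pmatrix}\mathscr A_j+\mathscr B_j\Theta_j&0\\B_j\Theta_j&A_j\end{pmatrix},\qquad\mathbf a_j=\binom{\mathscr B_jv}{B_jv+\widetilde A_j\bar x+\widetilde B_j\bar u},
$$

$$
\mathbf C_j=\begin{pmatrix}\mathscr C_j+\mathscr D_j\Theta_j&0\\D_j\Theta_j&C_j\end{pmatrix},\qquad\mathbf c_j=\binom{\mathscr D_jv}{D_jv+\widetilde C_j\bar x+\widetilde D_j\bar u}.
$$

By Itô's formula, $y=(p_j,\mu_j,\Sigma_j)_{j\le k}$ solves

$$
\begin{cases}
\dot p_j=\sum_l\pi_{lj}p_l,\\
\dot\mu_j=\mathbf A_j\mu_j+p_j\mathbf a_j+\sum_l\pi_{lj}\mu_l,\\
\dot\Sigma_j=\mathbf A_j\Sigma_j+\Sigma_j\mathbf A_j^\top+\mathbf C_j\Sigma_j\mathbf C_j^\top+\sum_l\pi_{lj}\Sigma_l\\
\qquad\ +\,\mathbf a_j\mu_j^\top+\mu_j\mathbf a_j^\top+\mathbf C_j\mu_j\mathbf c_j^\top+\mathbf c_j\mu_j^\top\mathbf C_j^\top+p_j\mathbf c_j\mathbf c_j^\top.
\end{cases}\tag{3.1}
$$

We abbreviate this as $\dot y=f(s,y,\Theta,v)$. Let $\mathbf e=\binom II\in\mathbb R^{2n\times n}$. The initial value $y_i(x)$ has $p_i=1$, $\mu_i=\mathbf ex$, $\Sigma_i=\mathbf exx^\top\mathbf e^\top$, and all other components zero.

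The cost satisfies $2J=\int_t^T\ell\,ds+\ell_T(y(T))$, where

$$
\begin{aligned}
\ell&=\sum_j\Big\{\operatorname{tr}(\mathbf Q_j\Sigma_j)+2\langle R_j\Theta_j\mu_j^1+S_j\mu_j^2,v\rangle\\
&\qquad\quad+p_j\big[\langle R_jv,v\rangle+\langle\widetilde Q_j\bar x,\bar x\rangle+2\langle\widetilde S_j\bar x,\bar u\rangle+\langle\widetilde R_j\bar u,\bar u\rangle\big]\Big\},\\
\ell_T&=\sum_j\big\{\operatorname{tr}(\mathbf G_j\Sigma_j)+p_j\langle\widetilde G_j\bar x,\bar x\rangle\big\},
\end{aligned}
$$

$$
\mathbf Q_j=\begin{pmatrix}\Theta_j^\top R_j\Theta_j&\Theta_j^\top S_j\\S_j^\top\Theta_j&Q_j\end{pmatrix},\qquad\mathbf G_j=\begin{pmatrix}0&0\\0&G_j\end{pmatrix}.
$$

Solved in order, the three equations of (3.1) are linear with integrable coefficients. They therefore have a global solution from any initial value $y$ at time $t$. Let $\mathcal V(t,y)$ be the resulting value of $\int_t^T\ell\,ds+\ell_T$ when $v=0$. It is smooth in $y$, and both $\mathcal V$ and $\nabla_y\mathcal V$ are jointly continuous.

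The function $\mathcal V$ is affine in the $\Sigma_j$. Its gradient $\mathbf U_j(t)$ in $\Sigma_j$ solves the adjoint equation

$$
-\dot{\mathbf U}_j=\mathbf A_j^\top\mathbf U_j+\mathbf U_j\mathbf A_j+\mathbf C_j^\top\mathbf U_j\mathbf C_j+\mathbf Q_j+\sum_l\pi_{jl}\mathbf U_l,\qquad\mathbf U_j(T)=\mathbf G_j.\tag{3.2}
$$

Since $\mathcal V(t,y_i(x))$ is a quadratic form in $x$, we can define symmetric matrices $P_i,V_i$ by

$$
\langle P_i(t)x,x\rangle=\mathcal V(t,y_i(x)),\qquad V_i=\mathbf e^\top\mathbf U_i\mathbf e.
$$

For strategies $\Theta,\Theta^\sharp$ with a common bound, Gronwall's inequality gives a constant $\kappa$ such that

$$
\begin{aligned}
|P_i(t)-P_i^\sharp(t)|+|\mathbf U_i(t)-\mathbf U_i^\sharp(t)|&\le\kappa\int_t^T|\Theta-\Theta^\sharp|\,ds,\\
|P_i(t)-\mathscr G_i|+|V_i(t)-G_i|&\le\kappa|T-t|.
\end{aligned}\tag{3.3}
$$

**Lemma 3.1.** *Every CLES satisfies, for all $i$ and almost all $t$,*

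$$
\begin{aligned}
&(\mathscr R_i+\mathscr D_i^\top V_i\mathscr D_i)\Theta_i+\mathscr S_i+\mathscr B_i^\top P_i+\mathscr D_i^\top V_i\mathscr C_i=0,\\
&\mathscr R_i+\mathscr D_i^\top V_i\mathscr D_i\ge0.
\end{aligned}\tag{3.4}
$$

*A bounded right-continuous strategy satisfying (3.4) on $[0,T)$ is a CLES. If $\mathscr D=0$ and $\mathscr R=I$, there is at most one CLES.*

*Proof.* Let $t$ satisfy $\varepsilon^{-1}\int_t^{t+\varepsilon}|\Theta(s)-\Theta(t)|^2ds\to0$. This holds for almost every $t$, and for every $t$ if $\Theta$ is right-continuous. Write $f(v),\ell(v)$ for the values at $(t,y_i(x),\Theta(t),v)$.

Both $f$ and $\ell$ have degree at most two in $\Theta$. Hence the perturbed moments at time $t+\varepsilon$ are $y_i(x)+\varepsilon f(v)+o(\varepsilon)$. Splitting the cost at $t+\varepsilon$ gives

$$
\lim_{\varepsilon\downarrow0}\frac{2(J^\varepsilon-J^0)}\varepsilon=\ell(v)-\ell(0)+\big\langle\nabla_y\mathcal V(t,y_i(x)),f(v)-f(0)\big\rangle.
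$$

At $y_i(x)$ we have $\bar x=x$ and $\bar u=\Theta_ix+v$. The drift and diffusion of $\zeta$ are thus $\mathbf e(\mathscr A_ix+\mathscr B_i\bar u)$ and $\mathbf e(\sigma+\mathscr D_iv)$, where $\sigma=(\mathscr C_i+\mathscr D_i\Theta_i)x$.

It follows that $f(v)-f(0)$ is the sum of two vectors. The first is the derivative of $x\mapsto y_i(x)$ in the direction $\mathscr B_iv$. The second has only a $\Sigma_i$-component, equal to

$$
\mathbf e\big[(\sigma+\mathscr D_iv)(\sigma+\mathscr D_iv)^\top-\sigma\sigma^\top\big]\mathbf e^\top.
$$

The limit therefore equals

$$
2\big\langle(\mathscr S_i+\mathscr R_i\Theta_i+\mathscr B_i^\top P_i)x+\mathscr D_i^\top V_i\sigma,\,v\big\rangle+\big\langle(\mathscr R_i+\mathscr D_i^\top V_i\mathscr D_i)v,v\big\rangle.
$$

This is nonnegative for all $x,v$ exactly when (3.4) holds at $t$.

If $\mathscr D=0$ and $\mathscr R=I$, every CLES satisfies $\Theta_i=-\mathscr S_i-\mathscr B_i^\top P_i$ and is bounded. Uniqueness then follows from (3.3) and Gronwall's inequality. $\square$

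**Remark 3.1.** Let $k=1$ and $v=0$, and write $\mathscr A_\Theta=\mathscr A+\mathscr B\Theta$, $\mathscr C_\Theta=\mathscr C+\mathscr D\Theta$. Then $\mu=\mathbf e\bar x$ and $\dot{\bar x}=\mathscr A_\Theta\bar x$. The covariance $\Sigma-\mu\mu^\top$ starts at zero and solves the Lyapunov equation with source $(\mathbf e\mathscr C_\Theta\bar x)(\mathbf e\mathscr C_\Theta\bar x)^\top$. By (3.2), it contributes $\int_t^T\langle V\mathscr C_\Theta\bar x,\mathscr C_\Theta\bar x\rangle ds$ to $2J$. Hence $P(T)=\mathscr G$ and

$$
-\dot P=\mathscr A_\Theta^\top P+P\mathscr A_\Theta+\mathscr C_\Theta^\top V\mathscr C_\Theta+\mathscr Q+\mathscr S^\top\Theta+\Theta^\top\mathscr S+\Theta^\top\mathscr R\Theta.\tag{3.5}
$$

Write $\mathbf U=\begin{pmatrix}L&K^\top\\K&M\end{pmatrix}$. Then (3.2) and (3.5) are the system (2.11) of [11], with

$$
(U_1^*,U_2^*,U_3^*,U_4^*)=(P,V,K+M,M),
$$

and (3.4) gives the two equilibrium conditions of [11, Theorem 2.1].

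*Proof of Lemma 2.1.* Define

$$
(\mathcal T\Theta)_i=-(\mathscr R_i+\mathscr D_i^\top V_i\mathscr D_i)^{-1}(\mathscr S_i+\mathscr B_i^\top P_i+\mathscr D_i^\top V_i\mathscr C_i).
$$

Let $\theta^0$ be the constant obtained by putting $P_i=\mathscr G_i$ and $V_i=G_i$ in this formula. Write $\Theta(t)=\theta(T-t)$. With $s=t+\tau r$ and $v=0$, equation (3.1) becomes

$$
\frac{dy}{d\tau}=r\,f\big(y,\theta((1-\tau)r),0\big),\qquad0\le\tau\le1.\tag{3.6}
$$

The same substitution applies to (3.2) and to the cost integral.

These equations make sense for complex $r$. If $\theta$ is bounded and holomorphic in $|r|<\delta$, they give holomorphic $P_i,\mathbf U_i$, and (3.3) holds along segments. For small $\delta$, the map $\mathcal T$ is thus a contraction of the closed unit ball about $\theta^0$ in the space of bounded holomorphic functions. Its fixed point is real for real $r$, as are the iterates from $\theta^0$, and it satisfies (3.4). This proves (i).

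For any CLES, $P_i$ and $V_i$ are continuous, with terminal values $\mathscr G_i$ and $G_i$. Near $T$, (H2) and (3.4) show that $\Theta=\mathcal T\Theta$ almost everywhere and that $\Theta$ is bounded. Now (3.3) and Gronwall's inequality give (ii). $\square$

### II. From one problem to generic problems

**Lemma 3.2.** *For fixed $k,m,n$, each Taylor coefficient at $r=0$ of an entry of $\theta_i$, $P_i$ or $\mathbf U_i$ is given by one element of $\mathbb Q[z,1/\Delta]$, valid for all data satisfying (H2).*

*Proof.* Expand (3.6) in powers of $r$. Each coefficient of $y$ is a polynomial in $\tau$, obtained from earlier coefficients by ring operations and one integration. The same holds for (3.2) and for the cost. The matrix inverse in $\mathcal T$ requires only division by $\Delta$.

Thus the assertion holds for every iterate $\mathcal T^j\theta^0$ and its matrices $P_i,\mathbf U_i$. By (3.3) and induction, these differ from their limits by $O(|r|^{j+1})$. $\square$

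**Lemma 3.3.** *Let $\mathbb K\subset\mathbb C$ be a field, $z$ a tuple of variables and $\Delta\in\mathbb K[z]$. Let $\phi_1,\dots,\phi_q$ be power series in $r$ with coefficients in $\mathbb K[z,1/\Delta]$. Suppose they are algebraically independent over $\mathbb C(r)$ at one point $z^0$ with $\Delta(z^0)\ne0$. Then they are so at every point whose coordinates are algebraically independent over $\mathbb K$.*

*Proof.* Fix finitely many distinct monomials in $r,\phi_1,\dots,\phi_q$. They are linearly independent over $\mathbb C$ exactly when some maximal minor of their matrix of Taylor coefficients is nonzero. Such a minor exists at $z^0$. It is a nonzero element of $\mathbb K[z,1/\Delta]$, so it does not vanish at a point with algebraically independent coordinates. $\square$

We also use two standard facts [1, Lemma 3.4 and Proposition 3.6]. A function $\phi$ has finite order exactly when $\mathbb C(r,\phi,\phi',\dots)$ has finite transcendence degree over $\mathbb C(r)$. Moreover, the functions of finite order form a field. In particular, if $\phi\ne0$ and $\phi^2$ has finite order, then so does $\phi$, because $\phi'=(\phi^2)'/(2\phi)$.

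### III. A one-regime problem of maximal order

Here $k=m=1$, and subscripts denote matrix entries. Let $\mathbf 1$ be the column of $n$ ones. Choose $4n$ real numbers $a_i<0<b_i,c_i,d_i$ that are algebraically independent over $\mathbb Q$. Set

$$
\begin{gathered}
\mathscr A=\operatorname{diag}(a_i),\quad A=\operatorname{diag}(b_i),\quad\mathscr C=\operatorname{diag}(c_i),\quad C=\operatorname{diag}(d_i),\\
\widetilde B=\mathbf 1,\quad R=1,\quad S=-\widetilde S=\eta\mathbf 1^\top,\quad\mathscr G=\epsilon\mathbf 1\mathbf 1^\top,\quad G=\eta\epsilon\mathbf 1\mathbf 1^\top,
\end{gathered}\tag{3.7}
$$

and let $B,D,\widetilde D,Q,\widetilde Q,\widetilde R$ vanish. By (3.4), $\theta=-\mathbf 1^\top P$. Equations (3.2) and (3.5) become

$$
\begin{cases}
P'=\mathscr AP+P\mathscr A+\mathscr C(K+K^\top+L+M)\mathscr C-\theta^\top\theta,\\
K'=AK+K\mathscr A+CK\mathscr C+\eta\mathbf 1\theta+K\mathbf 1\theta,\\
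L'=\mathscr AL+L\mathscr A+\mathscr CL\mathscr C+\theta^\top\theta+L\mathbf 1\theta+\theta^\top\mathbf 1^\top L,\\
M'=AM+MA+CMC.
\end{cases}\tag{3.8}
$$

We regard $w=(P,K,L,M)$ as a vector in $\mathbb R^{N_n}$. Its initial value is $(\mathscr G,0,0,G)$.

**Lemma 3.4.** *There are real $\eta,\epsilon$ such that $\operatorname{ord}(\theta\mathbf 1)\ge N_n$.*

*Proof.* The linear part $\mathcal L_\eta$ of (3.8) is given by

$$
\begin{aligned}
P_{ij}'&=\lambda^P_{ij}P_{ij}+c_ic_j(K_{ij}+K_{ji}+L_{ij}+M_{ij}),&\quad L_{ij}'&=\lambda^L_{ij}L_{ij},\\
K_{ij}'&=\lambda^K_{ij}K_{ij}-\eta\textstyle\sum_lP_{lj},&M_{ij}'&=\lambda^M_{ij}M_{ij},
\end{aligned}
$$

where

$$
\begin{aligned}
\lambda^P_{ij}&=a_i+a_j,&\quad\lambda^L_{ij}&=a_i+a_j+c_ic_j,\\
\lambda^K_{ij}&=b_i+a_j+d_ic_j,&\lambda^M_{ij}&=b_i+b_j+d_id_j.
\end{aligned}
$$

We take $i\le j$ for the types $P,L,M$, and all pairs for the type $K$. These $N_n$ numbers are distinct, and they are the eigenvalues of the triangular map $\mathcal L_0$. For small $\eta$ they extend to simple eigenvalues $\lambda(\eta)$ of $\mathcal L_\eta$, analytic in $\eta$. Those of types $L$ and $M$ do not move.

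**Step 1.** We show that the eigenvalues are linearly independent over $\mathbb Q$ for all but countably many small $\eta$.

Normalize the eigenvector for $\lambda^P_{ij}(\eta)$ by $P_{ij}=P_{ji}=1$. It has $L=M=0$, and its other entries are $O(\eta)$. The $K$-equation gives

$$
K_{ij}=\frac\eta{\lambda^K_{ij}-\lambda^P_{ij}}+O(\eta^2),
$$

and similarly for $K_{ji}$. The $P$-equation then yields

$$
\frac{d\lambda^P_{ij}}{d\eta}(0)=c_ic_j\Big[\frac1{b_i-a_i+d_ic_j}+\frac1{b_j-a_j+d_jc_i}\Big].\tag{3.9}
$$

Suppose an integer combination of the eigenvalues vanishes identically in $\eta$. At $\eta=0$, algebraic independence makes this a polynomial identity in $a,b,c,d$. Each monomial $d_ic_j$, $c_ic_j$ or $d_id_j$ occurs in exactly one eigenvalue. Hence only type $P$ occurs in the combination, say with coefficients $\nu_{ij}$.

Differentiating at $\eta=0$ gives an identity among the rational functions (3.9). In this identity we may put $d_i=0$ and $b_i=a_i+1$. We obtain $\sum_{i\le j}\nu_{ij}c_ic_j\equiv0$, so all $\nu_{ij}$ vanish. Every nontrivial integer combination is therefore a nonzero analytic function of $\eta$, and the claim follows.

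**Step 2.** We show that the $N_n$ entries of $w$ are algebraically independent over $\mathbb C(r)$ for suitable $\eta,\epsilon$, with $\eta$ as small as we please.

Put

$$
P=\epsilon\widehat P,\quad K=\eta\epsilon\widehat K,\quad L=\epsilon^2\widehat L,\quad M=\eta\epsilon\widehat M,\quad\widehat\theta=-\mathbf 1^\top\widehat P.
$$

The rescaled system is polynomial in $\eta,\epsilon$. Its initial values are $\widehat P=\widehat M=\mathbf 1\mathbf 1^\top$ and $\widehat K=\widehat L=0$. At $\epsilon=0$ it reads

$$
\begin{aligned}
\widehat P_{ij}'&=\lambda^P_{ij}\widehat P_{ij}+\eta c_ic_j(\widehat K_{ij}+\widehat K_{ji}+\widehat M_{ij}),&\quad\widehat L_{ij}'&=\lambda^L_{ij}\widehat L_{ij}+\widehat\theta_i\widehat\theta_j,\\
\widehat K_{ij}'&=\lambda^K_{ij}\widehat K_{ij}+\widehat\theta_j,&\widehat M_{ij}'&=\lambda^M_{ij}\widehat M_{ij}.
\end{aligned}
$$

The equations for $(\widehat P,\widehat K,\widehat M)$ are linear, with the simple eigenvalues $\lambda(\eta)$ of types $P,K,M$. At $\eta=0$, every eigenvalue occurs in the solution. Indeed, $\widehat P_{ij}=e^{\lambda^P_{ij}r}$ and $\widehat M_{ij}=e^{\lambda^M_{ij}r}$, while the coefficient of $e^{\lambda^K_{ij}r}$ in $\widehat K_{ij}$ is

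$$
-\sum_l(b_i+d_ic_j-a_l)^{-1}<0.
$$

The spectral projections are continuous in $\eta$, so every eigenvalue still occurs for small $\eta$. Each corresponding exponential is then a linear combination of the entries of $\widehat P,\widehat K,\widehat M$.

At $\eta=0$, the number $\lambda^L_{ij}$ is not a sum of two eigenvalues of types $P,K,M$, since none of them contains $c_ic_j$. This persists for small $\eta$. Thus $\widehat L_{ij}$ is a multiple of $e^{\lambda^L_{ij}r}$ plus a polynomial in the preceding exponentials. The multiplier is continuous in $\eta$, and at $\eta=0$ it equals

$$
\sum_{l,l'}(c_ic_j-a_l-a_{l'})^{-1}>0.
$$

Consequently, for $\epsilon=0$ and small $\eta$, all $N_n$ functions $e^{\lambda(\eta)r}$ are polynomials in the $N_n$ rescaled entries.

Choose a small $\eta\ne0$ as in Step 1. Distinct monomials in these exponentials have distinct exponents, so the exponentials are algebraically independent over $\mathbb C(r)$. Hence the rescaled entries are algebraically independent at $\epsilon=0$. By Lemma 3.3, they remain so for any real $\epsilon$ transcendental over $\mathbb Q(a,b,c,d,\eta)$. For such $\epsilon$, the entries of $w$ are nonzero multiples of them.

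**Step 3.** We pass from $w$ to the scalar $\phi=\theta\mathbf 1=h(w)$, where $h(w)=-\sum_{i,j}P_{ij}$.

In an eigenvector of $\mathcal L_0$ of any type with indices $i,j$, the entries $P_{ij}=P_{ji}$ are nonzero and all other entries of $P$ vanish. So $h$ annihilates no eigenvector. Since the eigenvalues are distinct, Vandermonde's determinant shows that

$$
h,\ h\mathcal L_\eta,\ \dots,\ h\mathcal L_\eta^{N_n-1}\quad\text{are linearly independent}\tag{3.10}
$$

at $\eta=0$, and hence for small $\eta$.

Differentiating along (3.8) gives $\phi^{(j)}=h_j(w)$, where $h_j$ is a polynomial with linear part $h\mathcal L_\eta^j$. By (3.10), the map $(h_0,\dots,h_{N_n-1})$ is a local diffeomorphism at $0$. For any nonzero polynomial $\Phi$, the polynomial

$$
\Phi\big(r,h_0(w),\dots,h_{N_n-1}(w)\big)
$$

in $(r,w)$ is therefore nonzero. By Step 2 it does not vanish identically along the solution. Hence $\operatorname{ord}\phi\ge N_n$. $\square$

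### IV. A two-regime problem of infinite order

**Lemma 3.5.** *The function $F$ in (2.2) has infinite order.*

*Proof.* The functions $H$ and $\Lambda$ are entire in both variables. The numbers $q_j=\mathrm i\pi(j+\frac12)/\omega$, $j\ge0$, are simple zeros of $\cosh(\omega q)$, and $\sinh(\omega q_j)=\mathrm i(-1)^j$.

**Step 1.** We show that the functions $\Lambda(\cdot,q_j)$ span an infinite-dimensional space.

Expanding the exponential gives

$$
\Lambda(r,q)=\sum_{l\ge0}\frac{e^{-lr}}{l!}\Lambda_l(q),\qquad\Lambda_l(q)=\int_0^q\sinh(\omega\sigma)\int_0^\sigma(e^\sigma-e^\tau)^l\,d\tau\,d\sigma.
$$

The inner integral is $\sigma e^{l\sigma}$ plus a polynomial in $e^\sigma$. Since $\omega$ is not an integer, integration by parts gives

$$
\Lambda_l(q)=q\,e^{lq}\,\frac{l\sinh(\omega q)-\omega\cosh(\omega q)}{l^2-2}+E_l(q).
$$

Here $E_l$ is a linear combination of $1$ and the functions $e^{(\nu\pm\omega)q}$, $\nu=0,\dots,l$. In particular, $E_l$ is bounded on the imaginary axis. Therefore, as $j\to\infty$,

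$$
\frac{\Lambda_l(q_j)}{q_j\sinh(\omega q_j)}=\frac l{l^2-2}\,e^{lq_j}+O(1/j).
$$

Suppose a finite sum $\sum_{l\ge1}\gamma_l\Lambda_l(q_j)$ vanishes for every $j$. Then the polynomial $\sum_l\gamma_l\,l(l^2-2)^{-1}\xi^l$ tends to zero along $\xi=e^{q_j}$. Every tail of this sequence is dense in the unit circle, because $\omega$ is irrational. The polynomial is thus zero, and all $\gamma_l$ vanish.

The matrix $(\Lambda_l(q_j))_{l,j}$ therefore has infinite rank. Up to the factors $l!$, its columns are the Taylor coefficients of the functions $\Lambda(\cdot,q_j)$ in the variable $e^{-r}$. This proves the claim.

**Step 2.** We continue $F$ around the points $q_j$.

Formula (2.2) continues $F$ along any path from $0$ that avoids the zeros of $\cosh(\omega q)$, the integral being taken along that path. Consider a loop that winds once about $q_j$ and about no other zero. By the residue theorem, it adds the entire function $-2\pi(-1)^j\Lambda(\cdot,q_j)$ to $F$.

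Suppose $\Phi(r,F,\dots,F^{(N)})=0$. By Step 1, choose linearly independent $g_0,\dots,g_N$ among the functions $2\pi\Lambda(\cdot,q_j)$. For each $\nu\in\mathbb Z^{N+1}$, the function

$$
F_\nu=F+\sum_{l=0}^N\nu_lg_l
$$

is a continuation of $F$. It therefore satisfies the same differential equation near $0$.

For fixed $r$, the expression $\Phi(r,F_\nu,\dots,F_\nu^{(N)})$ is a polynomial in $\nu$. It vanishes on $\mathbb Z^{N+1}$, and hence on $\mathbb C^{N+1}$.

The $g_l$ are analytic and linearly independent, so their Wronskian is not identically zero. Where it is nonzero, $\nu\mapsto(F_\nu,\dots,F_\nu^{(N)})(r)$ is a bijection of $\mathbb C^{N+1}$. Thus $\Phi(r,\cdot)=0$ for infinitely many $r$, and $\Phi=0$. $\square$

Now let $k=2$, $m=n=1$, $\pi_{12}=1$ and $\pi_{21}=0$. Take

$$
\widetilde A_1=1,\quad B_1=b,\quad G_1=g,\quad B_2=1,\quad Q_2=2,\quad R_1=R_2=1,\tag{3.11}
$$

with all other coefficients zero.

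**Lemma 3.6.** *For (3.11) with $b=0$, the equilibrium state started from $(t,1,x)$ satisfies $X(T)=F(r)x$ on $\{\alpha(T)=1\}$. Moreover, there is $g\in\{0,1\}$ such that $\operatorname{ord}\theta_1=\infty$ for every real transcendental $b$.*

*Proof.* Regime 2 is absorbing, so (3.4) and (3.5) give $P_2'=2-P_2^2$ and $P_2(0)=0$. Thus $\theta_2=-\omega\tanh(\omega r)$. Also, $\theta_1=-bP_1$.

Let $b=0$ and, by linearity, $x=1$. The jump time $\rho$ satisfies $\mathbb P(\rho>s)=e^{t-s}$. Before the jump, $u=0$ and $\mathscr X(s)=e^{s-t}$. After it,

$$
\mathscr X(s)=e^{\rho-t}\,\frac{\cosh\omega(T-s)}{\cosh\omega(T-\rho)},\qquad u=\dot{\mathscr X}.
$$

Consequently,

$$
\bar u(s)=-\omega\sinh\omega(T-s)\int_{T-s}^r\frac{dq}{\cosh(\omega q)},\qquad\dot{\bar x}=e^{t-s}\bar x+\bar u,\qquad\bar x(t)=1.
$$

On $\{\rho>T\}$, variation of constants gives

$$
X(T)=1+\int_t^T\bar x\,ds=1+H(r,r)+\int_0^rH(r,\sigma)\,\bar u(T-\sigma)\,d\sigma.
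$$

By Fubini's theorem, this equals $F(r)$.

When $b=0$, the strategy does not depend on $g$. Hence

$$
P_1\big|_{b=0,\,g=1}-P_1\big|_{b=0,\,g=0}=e^{-r}F(r)^2.
$$

By Lemma 3.5, at least one of the two functions on the left has infinite order. Fix the corresponding $g$. Apply Lemmas 3.2 and 3.3, with the single variable $b$, to $P_1,P_1',\dots,P_1^{(q)}$ for every $q$. They show that $P_1$, and hence $\theta_1=-bP_1$, has infinite order for every transcendental $b$. $\square$

### V. Proof of the theorems

*Proof of Theorem 2.1.* For $k=1$, we may eliminate $\Theta$ from (3.2) and (3.5) near $T$ by means of (3.4). This gives a rational system of size $N_n$, so $\operatorname{ord}\phi\le N_n$.

For the lower bounds, fix a regime and an entry. By Lemmas 3.2 and 3.3, it suffices to find one problem satisfying (H2) in which this entry has the required order.

If $k=1$, use Lemma 3.4. A change of state coordinates multiplies $\theta$ on the right by an arbitrary invertible matrix, so $\theta\mathbf 1$ can be made any prescribed entry of the row $\theta$. If $k\ge2$, use Lemma 3.6.

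In either case, reach the required dimensions by adding state coordinates with zero coefficients, controls that enter only through $R=I$, and unreachable regimes. Relabelling puts the entry in the prescribed position. $\square$

*Proof of Theorem 2.2.* Give the entries of $p_j$ and $\mu_j^1$ weight $1$, those of $\mu_j^2$ weight $2$, and those of $\Sigma_j$ weight $5$. Let $\mathcal P$ be the space of polynomials in $y$ of weighted degree at most $5$. Its dimension is finite and depends only on $k,n$.

Take $v=0$. Since $\widetilde A=0$, the vectors $\mathbf a_j$ have weighted degree at most $1$, and the vectors $\mathbf c_j$ have weighted degree at most $2$. Each right-hand side of (3.1) then has degree at most the weight of the variable on its left. Hence $Z\mapsto\langle\nabla_yZ,f\rangle$ maps $\mathcal P$ into itself. Also, $\ell,\ell_T\in\mathcal P$.

It follows that

$$
-\dot Z=\langle\nabla_yZ,f\rangle+\ell,\qquad Z(T)=\ell_T,
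$$

is a linear ordinary differential equation in $\mathcal P$, with coefficients polynomial in $\Theta$. By the chain rule along (3.1), its solution is $\mathcal V$. The matrices $P_i$ and $V_i$ are linear in the coefficients of $Z$. Eliminating $\Theta$ by (3.4) near $T$ gives a rational system of size $\dim\mathcal P$. $\square$

*Proof of Theorem 2.3.* By Lemma 3.1, existence and uniqueness follow once we check (3.4) for the stated strategy. In regime 2 this is the calculation in Lemma 3.6.

Start in regime 1 from $x=(x_1,x_2)$. The first coordinates of $X$ and $\mathscr X$, and the control after the jump, evolve as in (3.11) with $b=0$. Before the jump, the second coordinates of $X$ and $\mathscr X$ equal a deterministic function $\xi$, with $\xi(t)=x_2$ and $u=\dot\xi$. Therefore

$$
\langle P_1(t)x,x\rangle=\int_t^Te^{t-s}\dot\xi^2\,ds+e^{-r}\big(F(r)x_1+\xi(T)\big)^2+c(t)x_1^2,\tag{3.12}
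$$

where the last term is the cost incurred in regime 2.

Put $\beta(r)=(2e^r-1)^{-1}$ and $\psi=\partial\xi/\partial x_2$. Then $\dot\psi=-\beta(T-s)\psi$ and $\psi(t)=1$. Since $\beta'=-\beta-\beta^2$, the function $e^{t-s}\dot\psi(s)$ is constant. Evaluating it at both ends gives

$$
e^{t-s}\dot\psi(s)=-\beta(r)=-e^{-r}\psi(T).
$$

Half the derivative of (3.12) in $x_2$ is thus

$$
\mathscr B_1^\top P_1x=-\beta(r)\big(\xi(T)-x_2\big)+\beta(r)\big(F(r)x_1+\xi(T)\big)=\beta(r)\big(F(r)x_1+x_2\big).
$$

This is (3.4) in regime 1. Finally, $\beta F$ has infinite order by Lemma 3.5, since $\beta$ has finite order. $\square$

*Proof of Theorem 2.4.* For $k=1$, equations (3.2), (3.4) and (3.5) form a universal system of size $N_n$.

Suppose a universal system of size $N$ is given, and put $\tau=T/2$. Fix the rates, the terminal weights, and constant coefficients on $[0,\tau)$. Let $\phi$ be a fixed linear combination of the entries of the CLES. Fix $q>N$ and times $t_1,\dots,t_q\in[0,\tau)$.

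Whatever the coefficients on $[\tau,T]$, the vector

$$
\big(\phi(t_1),\dots,\phi(t_q)\big)\tag{3.13}
$$

is the image of $Y(0)$ under one locally Lipschitz map, defined on an open subset of $\mathbb R^N$. It therefore lies in a fixed null subset of $\mathbb R^q$. We obtain a contradiction by making (3.13) fill an open set. Idle coordinates and unreachable regimes may be added as before.

**Case 1: $k=1$ and $N<q=N_n$.** On $[0,\tau)$ use the running coefficients of (3.7), with $\eta$ satisfying (3.10), and let $\phi=\Theta\mathbf 1$. Solving (3.8) from time $\tau$ expresses (3.13) as a smooth function of $(P(\tau),\mathbf U(\tau))$ near $0$. Its differential at $0$ has the rows $he^{(\tau-t_j)\mathcal L_\eta}$. By (3.10), the $t_j$ can be chosen so that this differential is invertible.

It remains to reach an open set of small values of $(P(\tau),\mathbf U(\tau))$. Take $G=\widetilde G=0$. On $[\tau,T]$ let all coefficients of (1.1) vanish, and put $Q=S^\top S$. Then $\Theta=-\mathscr S$ there, and

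$$
\mathbf U(\tau)=\int_\tau^T(-\mathscr S,\,S)^\top(-\mathscr S,\,S)\,ds,\qquad P(\tau)=\int_\tau^T(\mathscr Q-\mathscr S^\top\mathscr S)\,ds.
$$

Piecewise constant $S,\widetilde S$ produce any positive definite $\mathbf U(\tau)$, and $\widetilde Q$ then produces any symmetric $P(\tau)$. For small such values, the resulting strategy is a CLES by Lemma 3.1. Hence (3.13) fills an open set.

**Case 2: $k=n=2$ and $q=N+1$.** In Example 2.1, remove the running state cost, and replace $\mathbb E_tX_1$ by $\gamma(s)\mathbb E_tX_1$, where $\gamma$ is a step function equal to $1$ on $[0,\tau)$. The proof of Theorem 2.3 gives the CLES

$$
\Theta_2=0,\qquad\Theta_1(t)=-\beta(T-t)\big(F_\gamma(t),1\big),
$$

where

$$
F_\gamma(t)=1+\int_t^T\gamma(s)\exp\Big\{\int_t^se^{t-\sigma}\gamma(\sigma)\,d\sigma\Big\}ds.
$$

For $t<\tau$, the derivative of $F_\gamma(t)$ at $\gamma\equiv1$, in a direction $\chi$ supported in $[\tau,T]$, is $\int_\tau^T\chi\,\Gamma_t\,ds$. Here

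$$
\Gamma_t(s)=\bar x_t(s)+e^{t-s}\int_s^T\bar x_t(\sigma)\,d\sigma,\qquad\bar x_t(s)=\exp(1-e^{t-s}).
$$

We have

$$
\frac d{ds}\big(e^s\Gamma_t(s)\big)=e^{s+1}\exp(-e^te^{-s}).
$$

For distinct $t_1,\dots,t_q$, these functions are linearly independent on $[\tau,T]$, and hence so are the $\Gamma_{t_j}$. By density, there are step functions $\chi_1,\dots,\chi_q$ for which the matrix $\big(\int_\tau^T\chi_l\Gamma_{t_j}\,ds\big)$ is invertible. Let $\phi$ be the first entry of $\Theta_1$. The inverse function theorem shows that (3.13) fills an open set. $\square$

## 4. Concluding remarks

For generic time-invariant data satisfying (H2), the Riccati system of [11] has the least possible size. Under regime switching, its two equilibrium conditions survive, and so do three of its four equations, in the form (3.2). The equation for the cost matrix $P$ generically has no finite rational replacement.

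Our results concern exact representations, and they do not exclude accurate finite approximations. They apply to every CLES that exists, but we have not addressed existence on long horizons for general data. We have also not treated coefficients adapted to the Brownian filtration, where the natural candidates are systems of backward SDEs. The exact generic order when $k\ge2$ and $\widetilde A=0$ remains to be determined.
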